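\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Computational Limits for Linear Prediction with Graph-Structured Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many samples an efficient procedure needs to recover a graph-structured sparse vector from observations $z=f(X\bar\beta+e)$ with a Gaussian design. Our results hold for every weighted graph and every link of generative exponent $k\ge2$, such as phase retrieval. Up to logarithmic factors the answer is $\Lambda^{k/2}$, where $\Lambda$ is an explicit measure of the volume growth of the graph. A polynomial time algorithm succeeds with this many samples. With fewer, no low-degree polynomial does noticeably better than the trivial estimator or predictor. For even $k$ we also determine, in the low-degree framework, the whole tradeoff between samples and running time. In particular, a connected support saves a polynomial factor on graphs of growth dimension below two, and at most logarithmic factors on grids and binary trees.
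\end{abstract}

\section{Introduction}
Knowledge about the support of a sparse vector reduces the number of samples needed to estimate it. Baraniuk and others~\cite{BCDH} showed that $O(s+\log|\M|)$ linear measurements suffice for an $s$-sparse vector in $\R^d$ whose support belongs to a family $\M$. Hegde and others~\cite{HIS} described the family by a weighted graph and gave a nearly linear time algorithm. Barik, Honorio and Tawarmalani~\cite{BHT} asked whether its sample size is necessary, and they posed the question for an arbitrary link $f$. Their lower bound, and the later one in~\cite{BH} for an observer who also sees the design, concern a specially constructed graph. This leaves open how many samples an efficient algorithm needs for a \emph{given} graph and a \emph{given} link.

For regression and classification, $O(s\log d)$ samples suffice on any graph. Much more is at stake for other links. Damian and others~\cite{DPLB} attached an exponent $k$ to each link and showed that, without sparsity, the computational threshold is $d^{k/2}$ when $k\ge2$. For unstructured sparsity $s\ll\sqrt d$, Chen and others~\cite{CWLYW} obtained the threshold $s^k$. The case $k=2$ is the quadratic barrier of sparse phase retrieval and sparse PCA, and Ding and others~\cite{DKWB} found how the barrier for sparse PCA recedes with additional running time. Structured supports have been studied case by case for $k=2$. Jagatap and Hegde~\cite{JH} beat the barrier under block sparsity. Wang, Lou and Pananjady~\cite{WLP} asked whether the barrier persists under additional structure, and gave evidence that it does for PCA on binary trees and layered graphs.

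In this paper, we answer the question for all weighted graphs and all $k\ge2$. The algorithmic results are unconditional. The lower bounds are theorems about low-degree polynomials~\cite{KWB,SW}. Such bounds are the customary evidence of hardness in this area, but they do not cover every algorithm (see~\cite{BHJK}).

Section~\ref{sec:model} contains the observation model. Section~\ref{sec:wgm} recalls the weighted graph model and defines our graph parameter. We state and prove the results in Section~\ref{sec:results}, evaluate them on examples in Section~\ref{sec:examples}, and conclude in Section~\ref{sec:conclusion}. The lemmas are proved in the appendix.

\section{Linear Prediction Model}
\label{sec:model}
Let $d\ge3$ and let $\bar\beta\in\R^d$ be an unknown unit vector. We observe a matrix $X$ with independent rows $x_1,\dots,x_n\sim\mathcal N(0,I_d)$, together with
\begin{align}
z_i=f(\ip{x_i}{\bar\beta}+e_i),\qquad i=1,\dots,n\ .
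\end{align}
The $e_i$ are i.i.d.\ and independent of $X$, and they may be zero. The measurable function $f$ and the noise law are fixed and known. Since $f$ may be even, we measure error by $\err(u,v)=\min\{\|u-v\|,\|u+v\|\}$.

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials and put $\zeta_l(z_1)=\E[h_l(\ip{x_1}{\bar\beta})\mid z_1]$. The \emph{generative exponent}~\cite{DPLB} is the least $k\ge1$ with $\zeta_k\neq0$. It exists unless $z_1$ is independent of $x_1$.

Let $H_k(x)$ be the Hermite tensor, that is, the symmetric tensor with $\ip{H_k(x)}{u^{\otimes k}}=h_k(\ip xu)$ for all unit $u$. Put $\lambda=\E|\zeta_k(z_1)|$ and $T_i=\lambda^{-1}\sign(\zeta_k(z_i))H_k(x_i)$. Hermite orthogonality gives
\begin{align}
\label{eq:tensor}
\E T_i=\bar\beta^{\otimes k},\qquad \E\ip{T_i}{A}^2\le\lambda^{-2}\|A\|^2\quad\text{for every tensor }A\ .
\end{align}
Norms of vectors and tensors are Euclidean. The positive constants $C,c$ depend only on $k$ and $\lambda$ and may change from line to line. Running times count real arithmetic operations and treat eigendecomposition as a polynomial time operation.

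\subsection{Linear Regression and Classification}
With Gaussian noise, the links $f(x)=x$ and $f(x)=\sign(x)$ have $k=1$. By~\eqref{eq:tensor} we can estimate each coordinate separately and threshold the result. Thus $O(s\log d)$ samples give constant accuracy in polynomial time.

\subsection{Phase Retrieval and Harder Links}
With the same noise, $f(x)=|x|$ and $f(x)=\sign(|x|-1)$ have $k=2$. Every larger exponent occurs for some link~\cite{DPLB}. Without a limit on computation, $O(s\log d)$ samples still give constant accuracy: estimate $\ip{u}{\bar\beta}^k$ by a median of means for every $u$ in a net of the sparse unit vectors, and select the estimate of largest magnitude. From now on we assume $k\ge2$.

\section{Weighted Graph Model (WGM)}
\label{sec:wgm}
Let $G$ be a graph on $V=[d]$ with nonnegative edge weights $w$. For a forest $F\subseteq G$, write $V_F$ for its vertex set, $\gamma(F)$ for its number of components and $w(F)$ for its weight. Fix integers $1\le g\le s\le d$ and a budget $B>0$. We use the model of~\cite{HIS}, reading all three of its constraints as upper bounds.

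\begin{defn}
The $(G,s,g,B)$-WGM is the family
\[
\M=\{V_F\ :\ F\subseteq G\text{ is a forest},\ |V_F|\le s,\ \gamma(F)\le g,\ w(F)\le B\}\ .
\]
A \emph{signal} is a unit vector whose support is contained in a member of $\M$.
\end{defn}

We merge the three constraints into one metric. Give each edge $a$ the length $w(a)/B+1/s$. Let $\dist(u,v)$ be the smaller of $1/g$ and the shortest path distance. Distinct vertices are at distance at least $1/s$. Let $\Ball(v,r)=\{u:\dist(u,v)<r\}$.

\begin{defn}
For an integer $D\ge1$, put $\omega_D(r)=\min\{r,Dr^2\}$ and
\begin{align}
\label{eq:Lambda}
\Lambda_D=\max_{\emptyset\ne W\subseteq V}\ \min_{v\in W}\ \min_{1/s\le r\le1}\ \frac{|W\cap\Ball(v,r)|}{\omega_D(r)}\ .
\end{align}
We write $\Lambda=\Lambda_1$.
\end{defn}

Thus $\Lambda$ is the largest number for which some set $W$ contains $\Lambda r^2$ points within distance $r$ of each of its points, at every scale $r\le1$. We have $\Lambda_D\ge1$ and $\Lambda/D\le\Lambda_D\le\Lambda\le\min\{s^2,d\}$.

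A \emph{route} is a sequence of vertices. Its length is the sum of the distances between consecutive terms. The next lemma relates the metric to the model.

\begin{lemma}
\label{lem:route}
Every member of $\M$ can be ordered as a route of length at most $6$. Every route of length less than $1$ is contained in a member of $\M$. For $a>0$, a route of length at most $L$ splits into at most $1+L/a$ routes of length less than $a$.
\end{lemma}

\section{Main Results}
\label{sec:results}
A statistic $\Phi(X,z)$ has \emph{degree $D$} if, for each $z$, it is a polynomial of degree at most $D$ in the entries of $X$. Its dependence on $z$ and on the graph is unrestricted.

A \emph{target} is a map $\Theta$ from signals to unit vectors of a Hilbert space such that $|\ip{\Theta(\beta)}{\Theta(\beta')}|\le|\ip{\beta}{\beta'}|$. Estimation up to sign corresponds to $\Theta(\beta)=\beta\beta^\top$. Prediction corresponds to the function $x\mapsto\chi(\ip x\beta)$ in Gaussian $L^2$, for any $\chi$ with mean $0$ and variance $1$, such as the standardized regression function. This is a target because its inner products are convex combinations of the powers $\ip\beta{\beta'}^l$, $l\ge1$. For every target, the trivial estimator $\Phi=0$ has squared error $1$.

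\subsection{Polynomial Time}
\begin{thm}
\label{thm:poly}
The following hold for every $(G,s,g,B)$-WGM, every link with $k\ge2$, and all $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There is an algorithm that takes $(G,s,g,B)$ as input, runs in time polynomial in $d$ and $1/\epsilon$, and uses at most
\[
C\epsilon^{-2}\Lambda^{k/2}\log^{k+2}d
\]
samples. For every signal $\bar\beta$, with probability at least $1-1/d$ it returns a signal $\hat\beta$ of the same WGM with $\err(\hat\beta,\bar\beta)\le\epsilon$.
\item[(b)] For every $D\ge1$ there is a distribution of the signal $\bar\beta$ such that, if
\[
n\le\Big(\frac{c\,\delta}{D^2\log^4d}\Big)^k\Lambda^{k/2}\ ,
\]
then $\E\|\Phi(X,z)-\Theta(\bar\beta)\|^2\ge1-\delta$ for every target $\Theta$ and every $\Phi$ of degree $D$.
\end{enumerate}
\end{thm}

\subsection{Subexponential Time}
Degree $D$ is the usual proxy for running time $d^{O(D)}$. The next theorem finds the dependence on $D$. Its lower bound concerns testing, as in~\cite{DPLB,DKWB}. The subscript $0$ refers to the null law, under which $X$ and $z$ keep their marginals and are independent. Recovery implies testing, because $\ip{T_i}{\hat\beta^{\otimes k}}$ on a fresh sample has mean $\ip{\hat\beta}{\bar\beta}^k$ under the model and mean $0$ under the null law.

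\begin{thm}
\label{thm:tradeoff}
In the setting of Theorem~\ref{thm:poly}, let $1\le D\le\Lambda_D$ and put
\[
n_D=D\,(\Lambda_D/D)^{k/2}\ .
\]
\begin{enumerate}
\item[(a)] The guarantee of Theorem~\ref{thm:poly}(a) is achieved in time $d^{O(D)}\epsilon^{-2}$ from $C\epsilon^{-2}n_D\log^{k+2}d$ samples if $k$ is even, and from $\sqrt D$ times as many if $k$ is odd.
\item[(b)] There is a distribution of the signal $\bar\beta$ such that, if $\max\{n,D\}\le(c\,\delta/\log^4d)^k\,n_D$, then every real statistic $\Phi$ of degree $D$ with $\E_0\Phi^2<\infty$ satisfies
\[
|\E\Phi-\E_0\Phi|\le\delta\sqrt{\Var_0\Phi}\ .
\]
\end{enumerate}
\end{thm}

\begin{remark}
For even $k$, the two bounds in Theorem~\ref{thm:tradeoff} differ by a power of $\log d$ that depends on neither $D$ nor the graph. For odd $k$, a factor $\sqrt D$ remains between them. It is only logarithmic for polynomial and quasi-polynomial running times.
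\end{remark}

\begin{proof}[Proof of Theorems~\ref{thm:poly} and~\ref{thm:tradeoff}]
The parameter $\Lambda_D$ is used in two ways. Since no set $W$ does better in~\eqref{eq:Lambda}, every support has a cheap cover by blocks from a short list. This gives the algorithm. Since some $W$ attains the maximum, there is a random signal that rarely concentrates on any fixed set. This gives the lower bounds.

\paragraph{Constructing a cover}
\begin{lemma}
\label{lem:cover}
The number $\Lambda_D$ can be computed in polynomial time. If $D\le\Lambda_D$, then in time $d^{O(D)}$ one can list a family $\mathcal D$ of at most $d^{D+1}$ subsets of $V$, called blocks, such that every $S\in\M$ is covered by blocks $Q_1,Q_2,\ldots\in\mathcal D$ with
\[
\sum_i\sqrt{|Q_i|+D}\ \le\ \kappa:=40\,(\lceil\log_2s\rceil+1)\sqrt{\Lambda_D}\ .
\]
\end{lemma}

\paragraph{Recovering the signal}
Put $q=\lfloor k/2\rfloor$. We write $\bar\beta_Q$ for the restriction of $\bar\beta$ to $Q$.

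\begin{lemma}
\label{lem:block}
Let $Q\subseteq V$, $0<\eta\le D^{-1/2}$ and $\delta_0\in(0,1)$. Suppose we are given a number $R\ge\|\bar\beta_Q\|$ with $R^2\ge\eta\sqrt{|Q|+D}$. From $C\eta^{-k}D^{-q}(D\log d+\log(1/\delta_0))$ samples, in time $d^{O(D)}$ per sample, we can compute $v\in\R^Q$ such that $\err(v,\bar\beta_Q)\le R/100$ with probability at least $1-\delta_0$.
\end{lemma}

Let $\eta=1/(4\kappa)$. We grow a set $U$, initially empty, in rounds $a=0,1,\dots,\lceil\log_4(1/\eta)\rceil$. In round $a$ we put
\[
R_Q=\max\big\{2^{-a},\ \eta^{1/2}(|Q|+D)^{1/4}\big\}
\]
and perform two steps.
\begin{enumerate}
\item Draw one fresh batch of samples. For every $Q\in\mathcal D$, apply Lemma~\ref{lem:block} to $Q\setminus U$ with $R=R_Q$, and call the result $v^Q$.
\item While some $Q$ has $\|(v^Q)_{Q\setminus U}\|>R_Q/4$, add that $Q$ to $U$.
\end{enumerate}
Take $\delta_0=d^{-O(D)}$ so that all calls to the lemma, including one more below, succeed together with probability at least $1-1/(2d)$. We work on this event.

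The hypothesis $\|\bar\beta_{Q\setminus U}\|\le R_Q$ is trivial in round $0$. During the second step, $\|(v^Q)_{Q\setminus U}\|$ stays within $R_Q/100$ of $\|\bar\beta_{Q\setminus U}\|$, however $U$ grows. Each round therefore ends with $\|\bar\beta_{Q\setminus U}\|\le R_Q/2$ for all $Q$, which implies the hypothesis for the next round. After the last round, Lemma~\ref{lem:cover} gives
\[
\|\bar\beta_{V\setminus U}\|^2\le\eta\kappa/4=1/16\ .
\]
Each added block increases $\|\bar\beta_U\|^2$ by at least $(R_Q/5)^2\ge\eta\sqrt{|Q|+D}/25$. These increments sum to at most $1$, so $\sqrt{|U|+D}\le25/\eta$. Hence we may apply Lemma~\ref{lem:block} to $U$ on fresh samples, with $R=1$ and with $\eta/25$ in place of $\eta$. The result $v$ has $\err(v,\bar\beta)\le0.26$, so $u=v/\|v\|$ satisfies $|\ip u{\bar\beta}|\ge0.9$.

It remains to improve the accuracy. By~\eqref{eq:tensor}, contracting a fresh $T_i$ with $u^{\otimes(k-1)}$ gives a vector with mean $\ip u{\bar\beta}^{k-1}\bar\beta$ and coordinate variances at most $\lambda^{-2}$. Let $\epsilon'=0.9^k\epsilon/(4\kappa)$. Medians of means on $C\kappa^2\epsilon^{-2}\log d$ samples estimate all coordinates within $\epsilon'$, with probability at least $1-1/(2d)$. Set the estimates of magnitude at most $\epsilon'$ to zero. The remaining vector is supported inside the support of $\bar\beta$, which has at most $\kappa^2$ elements by Lemma~\ref{lem:cover}. Its Euclidean error is therefore at most $2\epsilon'\kappa$. Normalizing it gives a signal $\hat\beta$ with $\err(\hat\beta,\bar\beta)\le\epsilon$.

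The total number of samples is at most
\[
C\kappa^kD^{1-q}\log^2d+C\kappa^2\epsilon^{-2}\log d\ .
\]
Since $\kappa\le C\sqrt{\Lambda_D}\log d$ and $\Lambda_D\le n_D$, this proves Theorem~\ref{thm:tradeoff}(a). The case $D=1$ is Theorem~\ref{thm:poly}(a).

\paragraph{Constructing a restricted ensemble}
The next two lemmas hold for every $D\ge1$. For a vector $p$ we write $p(A)=\sum_{i\in A}p_i$.

\begin{lemma}
\label{lem:spread}
There are a random probability vector $p$ on $V$, always supported inside a member of $\M$, and a number $\tau$ with $d^{-1/2}\le\tau\le C\Lambda_D^{-1/2}\log^3d$, such that
\[
\mathbb P\big(p(A)>\tau\sqrt{|A|}\big)\le d^{-D}\qquad\text{for every }A\subseteq V\ .
\]
\end{lemma}

Our ensemble is $\bar\beta_i=\pm\sqrt{p_i}$, with independent uniform signs. Below, $\beta$ and $\beta'$ denote two independent draws from it.

\begin{lemma}
\label{lem:overlap}
Let $\theta=2\tau\sqrt{1+\log d}$, so that $\theta\le C\Lambda_D^{-1/2}\log^4d$. Then $\E\ip\beta{\beta'}^j=0$ for odd $j$, and $\E\ip\beta{\beta'}^j\le(\theta\sqrt{j/2})^j$ for even $j$ with $2\le j\le2D$.
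\end{lemma}

\paragraph{Bound on low-degree tests}
For every unit vector $\bar\beta$, the vector $X\bar\beta$ is standard Gaussian. Hence $z$ is independent of $\bar\beta$. We fix $z$, and the spaces $L^p$ below refer to a standard Gaussian matrix $X$. Summing over multi-indices $\alpha\in\{0,1,\dots\}^n$, define
\[
L_{j,\beta}(X)=\sum_{|\alpha|=j}\ \prod_{i=1}^n\zeta_{\alpha_i}(z_i)\,h_{\alpha_i}(\ip{x_i}\beta),\qquad
a_j=\sum_{|\alpha|=j}\ \prod_{i=1}^n\zeta_{\alpha_i}(z_i)^2\ .
\]
Given $z$ and $\bar\beta=\beta$, the components of the rows orthogonal to $\beta$ are still standard Gaussian and independent of $X\beta$. Integrating them out and expanding in Hermite polynomials of $X\beta$, we obtain for every polynomial $\Phi$
\begin{align}
\label{eq:expand}
\E[\Phi\mid z,\bar\beta=\beta]=\sum_{j=0}^{\deg\Phi}\ip{\Phi}{L_{j,\beta}}_{L^2},\qquad
\ip{L_{j,\beta}}{L_{j',\beta'}}_{L^2}=\mathbf 1_{j=j'}\,a_j\ip\beta{\beta'}^j\ .
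\end{align}
Let $L_j=\E_\beta L_{j,\beta}$. Then $L_0=1$ and $\|L_j\|_{L^2}^2=a_j\E\ip\beta{\beta'}^j$. We have $\E\zeta_l^2\le1$ for all $l$, and $\zeta_l=0$ for $0<l<k$. Consequently
\begin{align}
\label{eq:gen}
\sum_{j\ge0}u^j\,\E a_j\le(1+2u^k)^n\le e^{2nu^k}\qquad\text{for }0<u\le\tfrac12\ .
\end{align}
For $j\ge1$, the choice $u=\frac12\min\{1,j/n\}^{1/k}$ gives $\E a_j\le(4\max\{1,n/j\}^{1/k})^j$. Since $k\ge2$, the quantity $\sqrt j\max\{1,n/j\}^{1/k}$ is nondecreasing in $j$. Thus, for $1\le j\le D$,
\[
\big(\E_z\|L_j\|_{L^2}^2\big)^{1/j}\le4\theta\sqrt D\,\big(\max\{n,D\}/D\big)^{1/k}\le\delta/2\ ,
\]
where the last step uses the hypothesis of Theorem~\ref{thm:tradeoff}(b). The odd terms vanish, so $\sum_{j=1}^D\E_z\|L_j\|_{L^2}^2\le\delta^2$. By~\eqref{eq:expand},
\[
\E\Phi-\E_0\Phi=\E_0\Big[(\Phi-\E_0\Phi)\sum_{j=1}^DL_j\Big]\ .
\]
The Cauchy--Schwarz inequality now proves Theorem~\ref{thm:tradeoff}(b).

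\paragraph{Bound on the estimation error}
We first show that the second moment of a polynomial under the model is comparable to its Gaussian second moment. A comparison of this kind is also the basis of~\cite{CGGV}. We obtain it from Gaussian hypercontractivity~\cite{Janson}, which states that $\|\Phi\|_{L^p}\le(p-1)^{\deg\Phi/2}\|\Phi\|_{L^2}$ for $p\ge2$.

Let $\vartheta=\theta\sqrt D$. Lemma~\ref{lem:overlap} gives $\E|\ip\beta{\beta'}|^j\le\vartheta^j$ for all $j\le2D$. Put $u=400D\vartheta$. Since $\Lambda_D\ge\Lambda/D$, the hypothesis of Theorem~\ref{thm:poly}(b) ensures $un^{1/k}\le\delta/8$. By~\eqref{eq:gen} and Markov's inequality, $\sum_{j\ge1}a_ju^j\le1$ except with probability $e^{2nu^k}-1\le\delta/2$. Fix such a $z$, so that $a_j\le u^{-j}$ for all $j\ge0$.

For real $\Phi$ of degree $D$ and $1\le j\le2D$, H\"older's inequality and hypercontractivity give
\[
|\ip{\Phi^2}{L_j}_{L^2}|\le\|\Phi\|_{L^{2+2/D}}^2\|L_j\|_{L^{D+1}}
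\le e^2\|\Phi\|_{L^2}^2\Big(\frac{D\vartheta}{u}\Big)^{j/2}=e^2\,20^{-j}\|\Phi\|_{L^2}^2\ .
\]
Apply~\eqref{eq:expand} to $\Phi^2$ and use $e^2/19<1/2$. This yields
\begin{align}
\label{eq:compare}
\E[\|\Phi\|^2\mid z]\ge\tfrac12\|\Phi\|_{L^2}^2\ ,
\end{align}
which extends to vector-valued $\Phi$ by summing over coordinates.

Next, the functions $\E_\beta[\Theta(\beta)L_{j,\beta}]$ for $0\le j\le D$ are orthogonal. Their squared norms are
\[
a_j\,\E\big[\ip{\Theta(\beta)}{\Theta(\beta')}\ip\beta{\beta'}^j\big]\le u^{-j}\vartheta^{j+1}\ ,
\]
and these sum to at most $2\vartheta$. By~\eqref{eq:expand}, $\E[\ip\Phi{\Theta(\bar\beta)}\mid z]\le\sqrt{2\vartheta}\,\|\Phi\|_{L^2}$. Together with~\eqref{eq:compare},
\[
\E[\|\Phi-\Theta(\bar\beta)\|^2\mid z]\ge1-2\sqrt{2\vartheta}\,\|\Phi\|_{L^2}+\tfrac12\|\Phi\|_{L^2}^2\ge1-4\vartheta\ge1-\delta/2\ .
\]
Averaging over $z$ proves Theorem~\ref{thm:poly}(b).
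\end{proof}

\section{Specific Examples}
\label{sec:examples}
In this section all weights equal $1$, $B=s$ and $D\le s$. Unstructured sparsity is the case $g=s$, where $\Lambda_D=\min\{d,s^2/D\}$. Let $N(v,t)$ be the number of vertices fewer than $t/2$ edges away from $v$.

\begin{cor}
\label{cor:growth}
Each hypothesis below is assumed for all $v\in V$ and $1\le t\le s/g$.
\begin{enumerate}
\item[(i)] If $N(v,t)\gtrsim\min\{t^2,d\}$, then $\Lambda_D\asymp\min\{d,\ s^2/D\}$.
\item[(ii)] If $N(v,t)\asymp\min\{t^\alpha,d\}$ with $1\le\alpha\le2$, then $\Lambda_D\asymp\min\{d,\ s^\alpha\max\{g,D\}^{2-\alpha}/D\}$.
\end{enumerate}
\end{cor}
\begin{proof}
The ball $\Ball(v,t/s)$ has $N(v,t)$ elements if $t\le s/g$, and equals $V$ otherwise. Also $1/\omega_D(t/s)=\max\{s/t,\,s^2/(Dt^2)\}$. On $[1,s/g]$, the product of this expression with $t^\alpha$ is smallest at $t=s/\max\{g,D\}$. The lower bounds follow by taking $W=V$. For the upper bounds, use $\Lambda_D\le d$ together with $t=1$ in (i) and this minimizer in (ii).
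\end{proof}

\subsection{Tree-structured and grid-structured sparsity}
Complete binary trees satisfy (i), as do square grids of any fixed dimension at least two. Even for a connected support ($g=1$), the threshold in Theorem~\ref{thm:poly} is $\min\{s^k,d^{k/2}\}$, the same as without any structure. On a square grid this rules out a polynomial gain for low-degree phase retrieval of images with connected support. Dimension two is also critical in the different problem of detecting a path with elevated mean~\cite{ACHZ}.

The same threshold holds for the rooted tree model of~\cite{BCDH} when $s\ge2\log_2d+2$. Indeed, any subtree with $\lfloor s/2\rfloor$ vertices can be joined to the root within the sparsity budget.

\subsection{Block sparsity}
Let $G$ be a disjoint union of paths with $s/g$ vertices each. The signals are the vectors supported on $g$ of these blocks. Case (ii) with $\alpha=1$ gives $\Lambda\asymp\min\{d,sg\}$. For $k=2$ and $sg\le d$, the $O(sg\log d)$ bound of~\cite{JH} thus meets the low-degree limit up to logarithmic factors. The same value of $\Lambda$ holds for a single path, where the support consists of $g$ intervals of unknown positions and lengths.

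\subsection{Intermediate exponents}
Let $g=1$. On a sufficiently large Sierpi\'nski gasket graph, case (ii) gives $\Lambda\asymp s^{\log_23}$.

The maximum over $W$ matters on irregular graphs. Consider the comb with a spine of $s$ vertices, each carrying a tooth of length $s$. We claim that $\Lambda\asymp s^{3/2}$. If $W$ has a vertex at height greater than $\sqrt s$, the radius $r=s^{-1/2}$ at that vertex gives a ratio $O(s^{3/2})$ in~\eqref{eq:Lambda}. Otherwise $|W|=O(s^{3/2})$, and we take $r=1$. Conversely, let $W$ consist of the vertices of height at most $\sqrt s$. Then $|W\cap\Ball(v,t/s)|$ is $\Omega(t)$ for $t\le8\sqrt s$ and $\Omega(t\sqrt s)$ for $8\sqrt s\le t\le s$. Both ranges give a ratio $\Omega(s^{3/2})$.

The path, the comb, the gasket and the grid all have bounded degree. Linear regression with a connected support therefore needs only $O(s+\log d)$ samples on each of them~\cite{HIS}. For phase retrieval on large instances, their computational thresholds are $s$, $s^{3/2}$, $s^{\log_23}$ and $s^2$, up to logarithmic factors.

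\section{Concluding Remarks}
\label{sec:conclusion}
In the low-degree framework, the computational sample complexity of the weighted graph model is governed by two numbers: the generative exponent of the link and the growth parameter~\eqref{eq:Lambda} of the graph. We have not optimized the logarithmic factors or the dependence on $\epsilon$. It remains open whether the factor $\sqrt D$ for odd $k$ can be removed, and whether the lower bound on every graph follows by reduction from a standard assumption such as planted clique.

\section{APPENDIX}
\section*{Proof of Lemma~\ref{lem:route}}
\begin{proof}
Let $F$ be an admissible forest. Its edges have total length at most $w(F)/B+(s-1)/s\le2$. Joining its components costs at most $(g-1)/g<1$. We obtain a tree of length at most $3$ in the metric. Traversing each tree edge twice and skipping repeated vertices gives a route of length at most $6$.

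Now take a route of length less than $1$. Call a step a jump if its length is $1/g$. Replace every other step by a shortest path in $G$. Suppose there are $a$ jumps and the paths use $b$ edges in total. Then $a/g<1$ and $(a+b)/s<1$, and the edges have total weight less than $B$. The resulting subgraph has at most $a+1\le g$ components and at most $a+b+1\le s$ vertices. A spanning forest of it is admissible.

For the last claim, group the terms of the route by the integer part of (distance traveled)$/a$.
\end{proof}

\section*{Proof of Lemma~\ref{lem:cover}}
\begin{proof}
We adapt the peeling procedure that computes the degeneracy of a graph~\cite{MB}. Start with $W=V$. Repeatedly choose $v\in W$ and $r\in[1/s,1]$ minimizing $|W\cap\Ball(v,r)|/\omega_D(r)$, record $r(v)=r$, and delete $v$. It suffices to try $r=1$ and the nonzero distances from $v$. Every recorded ratio is at most $\Lambda_D$. When the first vertex of an optimal set in~\eqref{eq:Lambda} is deleted, its ratio is at least $\Lambda_D$. So $\Lambda_D$ is the largest recorded ratio.

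For $0\le j\le\lceil\log_2s\rceil$, let $r_j=2^{-j}$ and $t_j=\min\{D,2^j\}$, so that $\omega_D(r_j)=t_jr_j^2$. The sets $V_j=\{v:r_j\le r(v)<2r_j\}$ partition $V$. We ignore the empty ones. A \emph{piece} of scale $j$ is a set $V_j\cap\Ball(u,r_j/2)$ with $u\in V$. Let $v$ be the first vertex of a piece to be deleted. At that moment the whole piece lies in $W\cap\Ball(v,r(v))$. Its size is therefore at most
\[
\Lambda_D\,\omega_D(r(v))\le b_j:=4\Lambda_Dt_jr_j^2\ .
\]
In particular $b_j\ge1$.

The blocks are the nonempty unions of at most $t_j$ pieces of a common scale $j$. There are at most $d^{D+1}$ blocks. A block of scale $j$ has at most $t_jb_j$ elements. Moreover $D\le t_jb_j$: either $t_j=D$, or $t_j=2^j$ and $t_jb_j=4\Lambda_D$.

Let $S\in\M$. By Lemma~\ref{lem:route}, $S\cap V_j$ is covered by $13\cdot2^j$ pieces, and hence by at most $14\cdot2^j/t_j$ blocks. Their total cost is at most
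\[
\frac{14\cdot2^j}{t_j}\sqrt{2t_jb_j}=14\sqrt{8\Lambda_D}\le40\sqrt{\Lambda_D}\ .
\]
Summing over $j$ proves the lemma.
\end{proof}

\section*{Proof of Lemma~\ref{lem:block}}
We lift tensors to operators on a symmetric tensor power, following the tensor PCA algorithms of~\cite{WEM,Hastings}. Our noise is heavy-tailed, so we average these operators with Minsker's estimator~\cite[Theorem~3.1]{Minsker}. In the form we need, his result is as follows. Let $Y_1,\dots,Y_t$ be i.i.d.\ symmetric $N\times N$ matrices with $\|\E Y_1^2\|_{\rm op}\le\nu$, and let $a>0$. Put $\psi(x)=\sign(x)\log(1+|x|+x^2/2)$, applied to eigenvalues. Then $\hat Y=\frac{\nu}{at}\sum_i\psi(aY_i/\nu)$ satisfies
\begin{align}
\label{eq:minsker}
\mathbb P\big(\|\hat Y-\E Y_1\|_{\rm op}\ge a\big)\le2N\exp\big(-ta^2/(2\nu)\big)\ .
\end{align}

\begin{proof}
We may assume $m=|Q|\ge1$. Write $b=\bar\beta_Q$, $r=\|b\|$ and $b=r\hat b$, where $\hat b$ is a unit vector.

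\paragraph{The lifted operator} Put $\ell=D+q-1$. Let $\Pi$ denote the symmetrization of tensors, and let $\mathcal S$ be the space of symmetric tensors in $(\R^m)^{\otimes\ell}$. View a tensor $A$ of order $2q$ as an $m^q\times m^q$ matrix, and define $K(A)=\Pi(A\otimes I)\Pi$ on $\mathcal S$. This operator is symmetric when $A$ is. We claim that
\begin{align}
\label{eq:boson}
\sum_{I,I'\in[m]^q}\|K(e_Ie_{I'}^\top)\Psi\|^2\le\rho\|\Psi\|^2\quad\text{for }\Psi\in\mathcal S,\qquad\rho:=(1+m/D)^q\ ,
\end{align}
where the $e_I$ are the standard basis tensors. For a symmetric tensor $\Xi$ of order $j\ge D-1$ with slices $\Xi_i$,
\[
\sum_{i=1}^m\|\Pi(e_i\otimes\Xi)\|^2=\sum_{i=1}^m\frac{\|\Xi\|^2+j\|\Xi_i\|^2}{j+1}=\frac{m+j}{j+1}\|\Xi\|^2\le\Big(1+\frac mD\Big)\|\Xi\|^2\ .
\]
Now $K(e_Ie_{I'}^\top)\Psi=\Pi(e_I\otimes\Psi_{I'})$, and the slice $\Psi_{I'}$ is symmetric of order $D-1$. Applying the last display $q$ times and summing over $I'$ gives~\eqref{eq:boson}.

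\paragraph{Bound on the second moment} We split a tensor $A$ of order $k$ into $m'$ slices $A_i$ of order $2q$. If $k$ is even, then $m'=1$ and the only slice is $A$. If $k$ is odd, then $m'=m$ and we fix the first index. The slices of $b^{\otimes k}$ are $\xi_ib^{\otimes2q}$, where $\xi=1$ or $\xi=b$ respectively. Let $K_0=K(b^{\otimes2q})$, so that $\|\xi\|\,\|K_0\|_{\rm op}=r^k$.

Let $A=b^{\otimes k}+\Delta$ and $A'=b^{\otimes k}+\Delta'$ be the averages of the tensors $T_i$, restricted to $Q$, over two disjoint groups of $n_0=\lceil\lambda^{-2}\eta^{-k}D^{-q}\rceil$ samples. By~\eqref{eq:tensor}, $\Delta$ and $\Delta'$ are centered with covariance at most $\sigma^2I$, where $\sigma^2=\eta^kD^q$. The hypothesis on $R$ gives
\[
\sigma^2\rho\sqrt{m'}\le\eta^k(m+D)^{k/2}\le R^{2k}\ .
\]
For fixed $\Psi^{(i)}\in\mathcal S$, the covariance bound and~\eqref{eq:boson} give
\begin{align}
\label{eq:noise}
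\E\Big\|\sum_iK(\Delta_i)\Psi^{(i)}\Big\|^2\le\sigma^2\rho\sum_i\|\Psi^{(i)}\|^2\ .
\end{align}
Define $Z=\sum_iK(A_i)K(A'_i)$. Its mean is $\bar Z=\|\xi\|^2K_0^2$. For a unit $\Psi\in\mathcal S$,
\[
Z\Psi=\bar Z\Psi+K_0\sum_iK(\Delta'_i)\,\xi_i\Psi+\sum_iK(\Delta_i)K(A'_i)\Psi\ .
\]
The three terms are orthogonal in mean square. By~\eqref{eq:noise}, used conditionally on $A'$ for the third term,
\[
\E\|Z\Psi\|^2\le r^{4k}+\sigma^2\rho\,r^{2k}+\sigma^2\rho\,(r^{2k}+m'\sigma^2\rho)\le4R^{4k}\ .
\]
Since $Z^\top$ has the same law as $Z$, the matrix $Y=(Z+Z^\top)/2$ has mean $\bar Z$ and $\|\E Y^2\|_{\rm op}\le4R^{4k}$.

Let $\epsilon_0>0$ be a small constant depending only on $k$. We have $\dim\mathcal S\le d^{D+k}$. By~\eqref{eq:minsker}, $C(D\log d+\log(1/\delta_0))$ independent copies of $Y$ give $\|\hat Y-\bar Z\|_{\rm op}\le\epsilon_0R^{2k}$ with probability at least $1-\delta_0$. As $\eta^{-k}D^{-q}\ge1$, this uses the stated number of samples.

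\paragraph{Extracting the vector} Let $P=\hat b\hat b^\top$. The operator $\Pi(P^{\otimes q}\otimes I)\Pi$ lies between $0$ and $I$, so it dominates its square. Hence $0\preceq\bar Z\preceq r^{2k}\Pi(P\otimes I)\Pi$. The top eigenvalue of $\bar Z$ is $r^{2k}$, attained at $\hat b^{\otimes\ell}$.

Let $(\mu,\Psi)$ be a top eigenpair of $\hat Y$ with $\|\Psi\|=1$, and put $\hat r=\max\{\mu,0\}^{1/(2k)}$. Then $|\hat r-r|\le\epsilon_0^{1/(2k)}R$ and $\ip\Psi{\bar Z\Psi}\ge r^{2k}-2\epsilon_0R^{2k}$. View $\Psi$ as an $m\times m^{\ell-1}$ matrix, let $u$ be a top left singular vector, and output $v=\hat ru$. We have
\[
\err(v,b)\le|\hat r-r|+r\err(u,\hat b)\ .
\]
If $r\le R/400$, the last term is at most $R/200$. Otherwise $\|\hat b^\top\Psi\|^2\ge1-\epsilon_1$, where $\epsilon_1=2\cdot400^{2k}\epsilon_0$. In that case the top singular value of $\Psi$ is at least $\sqrt{1-\epsilon_1}$ and $\|(I-P)\Psi\|^2\le\epsilon_1$, so $\|(I-P)u\|^2\le\epsilon_1/(1-\epsilon_1)$. In both cases $\err(v,b)\le R/100$ when $\epsilon_0$ is small enough.
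\end{proof}

\section*{Proof of Lemma~\ref{lem:spread}}
We use Srinivasan's dependent rounding~\cite{Srinivasan}. Given numbers $y_i\in[0,1]$ with integer sum, it provides random $Y_i\in\{0,1\}$ with the same sum, with $\E Y_i=y_i$, and with $\E\prod_{i\in I}Y_i\le\prod_{i\in I}y_i$ for every index set $I$. For $a_i\in[0,1]$ and $J\ge1$, expanding the product $\prod_i(1+(e^{a_i/J}-1)Y_i)$ shows that
\[
\E\exp\Big(\frac1J\sum_ia_iY_i\Big)\le\exp\Big(\Big(\frac1J+\frac1{J^2}\Big)\sum_ia_iy_i\Big)\ .
\]
Thus, with probability at least $1-\delta_0$,
\begin{align}
\label{eq:round}
\sum_ia_iY_i\le(1+1/J)\sum_ia_iy_i+J\log(1/\delta_0)\ .
\end{align}

\begin{proof}
Let $W$ attain the maximum in~\eqref{eq:Lambda}. Then $|W\cap\Ball(v,r)|\ge\Lambda_D\omega_D(r)$ for $v\in W$ and all $0<r\le1$. For $r<1/s$ this follows from the case $r=1/s$. In particular $|W|\ge\Lambda_D$.

\paragraph{The partitions} Put $J=\lceil\log_2s\rceil+1$ and $r_j=2^{-j}$. For $1\le j\le J$, choose a maximal set of centers in $W$ with pairwise distances at least $2r_j$. Assign each point of $W$ to a nearest center, and call the resulting partition $\mathcal P_j$. Each cell has diameter less than $4r_j$. It contains all points of $W$ at distance less than $r_j$ from its center, so it has at least $\Lambda_D\omega_D(r_j)$ elements. The cells of $\mathcal P_J$ are singletons. Let $\mathcal P_0=\{W\}$, whose only cell has diameter at most $1$. The partitions need not be nested.

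\paragraph{The random vector} Let $\mu_0$ be uniform on $W$. Given $\mu_{j-1}$, the numbers $\mu_{j-1}(P)/r_j$ for $P\in\mathcal P_j$ sum to $2^j$. Round them to integers $n_P$ by applying dependent rounding to their fractional parts. Let $\mu_j$ spread the mass $r_jn_P$ uniformly over each $P\in\mathcal P_j$.

At most $1/r_j$ cells of $\mathcal P_j$ receive mass. Each of them meets a cell of $\mathcal P_{j-1}$ that received mass. Choose a point in every such cell and join it to the point chosen in an intersecting cell of the previous level. An edge at level $j$ has length at most $12r_j$, so this tree has length at most $12J$. It contains the support of $\mu_J$, which can therefore be ordered as a route of length at most $24J$. By Lemma~\ref{lem:route}, the support splits into at most $24J+1$ sets, each inside a member of $\M$. Let $p$ be $\mu_J$ conditioned on the heaviest of these sets. Then $p\le(24J+1)\mu_J$ in every coordinate.

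\paragraph{Bound on the mass of a fixed set} Fix $A\subseteq W$ with $|A|\le\Lambda_D$. Let $\phi_J=\mathbf 1_A$, and obtain $\phi_{j-1}$ by averaging $\phi_j$ over each cell of $\mathcal P_j$. Every $\phi_j$ takes values in $[0,1]$ and sums to $|A|$. Put $M_j=\ip{\mu_j}{\phi_j}$. Then $M_0\le|A|/\Lambda_D$ and $M_J=\mu_J(A)$. If $a_P$ is the average of $\phi_j$ over $P\in\mathcal P_j$, then
\[
M_{j-1}=\sum_Pa_P\,\mu_{j-1}(P),\qquad M_j=\sum_Pa_P\,r_jn_P\ .
\]
Rounding changes the mass of a cell by at most $r_j$, and $\sum_Pa_P\le|A|/(\Lambda_D\omega_D(r_j))$. This bounds $M_j-M_{j-1}$ deterministically. We also apply~\eqref{eq:round} with $\delta_0=d^{-D}/J$. Put $H=J\log(Jd)\ge1$, so that $J\log(1/\delta_0)\le HD$. With probability at least $1-d^{-D}$, for all $j$,
\[
M_j\le(1+1/J)M_{j-1}+r_j\min\Big\{\frac{|A|}{\Lambda_D\omega_D(r_j)},\ HD\Big\}\ .
\]
The last term is at most $\sqrt{H|A|/\Lambda_D}$. If $\omega_D(r_j)=Dr_j^2$, this follows by bounding the minimum by the geometric mean. If $\omega_D(r_j)=r_j$, it follows from $|A|\le\Lambda_D$. Iterating,
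\[
\mu_J(A)\le e(J+1)\sqrt{H|A|/\Lambda_D}\ .
\]
This inequality is trivial when $|A|>\Lambda_D$, and it extends to $A\subseteq V$ by intersecting with $W$. The lemma follows with $\tau=e(J+1)(24J+1)\sqrt{H/\Lambda_D}$, which is at least $d^{-1/2}$ because $\Lambda_D\le d$.
\end{proof}

\section*{Proof of Lemma~\ref{lem:overlap}}
\begin{proof}
Let $\Gamma_t=\E\,p^{\otimes t}$, with $\Gamma_0=1$. Fix $0\le t<D$ and $I=(i_1,\dots,i_t)\in[d]^t$. Consider the nonnegative vector $y=\E[p_{i_1}\cdots p_{i_t}\,p]$. By Lemma~\ref{lem:spread},
\[
y(A)\le\big(\tau\Gamma_t(I)+d^{-D}\big)\sqrt{|A|}\qquad\text{for all }A\subseteq V\ .
\]
So the $l$-th largest entry of $y$ is at most $(\tau\Gamma_t(I)+d^{-D})/\sqrt l$. Summing the squares over $l$ and $I$ and using the triangle inequality,
\[
\|\Gamma_{t+1}\|\le\sqrt{1+\log d}\,\big(\tau\|\Gamma_t\|+d^{-D+t/2}\big)\ .
\]
The entries of $\Gamma_t$ sum to $1$, so $\|\Gamma_t\|\ge d^{-t/2}$. Hence $d^{-D+t/2}\le\|\Gamma_t\|/d\le\tau\|\Gamma_t\|$. By induction, $\|\Gamma_t\|\le\theta^t$ for all $t\le D$.

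Given the underlying vectors $p$ and $p'$, the overlap $\ip\beta{\beta'}$ is a Rademacher sum with variance $\ip p{p'}$. Its odd moments vanish. For $1\le t\le D$, Khintchine's inequality gives
\[
\E\ip\beta{\beta'}^{2t}\le(2t-1)!!\ \E\ip p{p'}^t=(2t-1)!!\,\|\Gamma_t\|^2\le(t\theta^2)^t\ .\qedhere
\]
\end{proof}

\end{document}
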